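\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\solve}{\mathsf{Solve}}
\newcommand{\prune}{\mathsf{Prune}}
\newcommand{\branch}{\mathsf{Branch}}
\newcommand{\ucnf}{\mathrm{CNF}^{\forall}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{A Direct Proof of Delta-Completeness for Exists-Forall Pruning over Bounded Real Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof that the counterexample-guided branch-and-prune procedure of Kong, Solar-Lezama and Gao is $\delta$-complete for $\exists\forall$-formulas with computable real functions. As in their setting, variables range over bounded boxes, the pruning operators for the base functions are well-defined, and fixedpoint iterations end, as they do with floating-point endpoints. The search stops at a width that we specify. Below that width, a box is either emptied by the first counterexample or consists of $\delta$-solutions. This observation replaces both steps of the original argument: the well-definedness lemma for $\forall$-pruning and the completeness theorem for ground formulas. We also show that the lemma fails as stated, and that the stopping width cannot in general be $\delta$ itself.
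\end{abstract}

\section{Introduction}

A delta-decision procedure either refutes a formula over the reals or shows that it becomes satisfiable when its inequalities are relaxed by a given $\delta>0$~\cite{gac-lics,gac-ijcar}. Kong, Solar-Lezama and Gao~\cite{ksg} designed such a procedure for $\exists\forall$-formulas, and applied it to global optimization and to the synthesis of Lyapunov functions. Borrowing from counterexample-guided synthesis~\cite{solar}, it looks for values of the universal variables that violate a clause, and uses them to shrink a box of candidates for the existential variables. Their main theorem says that the procedure is $\delta$-complete whenever the pruning operators for the base functions are \emph{well-defined}.

The proof in~\cite{ksg} has two steps. It first argues that the pruning operator of a universally quantified clause is itself well-defined. It then invokes the characterization of $\delta$-complete branch-and-prune algorithms in~\cite[Theorem~4.2]{gac-ijcar}. The first step is the delicate one, because it asks for an error bound that holds for all values of the universal variables and vanishes with the width of the box. In fact no such bound holds in general (Example~\ref{ex:lemma}).

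We prove the theorem without either step. Every counterexample violates its clause by a fixed margin. By uniform continuity, it violates the clause by half that margin throughout any narrow box, and the base operators then delete the whole box. So a narrow box survives only if the search for a counterexample has failed, and that failure certifies the box. The rest is an elementary lemma on branch-and-prune, which serves both for the main search and for the search for counterexamples. The only external result we use is that computable functions have computable moduli of continuity.

Any proof has to settle some details that~\cite{ksg} leaves open, chiefly the stopping width and the arithmetic on boxes. For these we follow~\cite{gac-ijcar}, on which the original proof rests, and we state each convention where it arises. None of them restricts the class of formulas or the error parameters allowed in~\cite{ksg}.

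Sections~\ref{sec:prelim} and~\ref{sec:algorithm} recall the problem and the procedure. Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:discussion}, which the proof does not need, examines the original lemma and the conventions.

\paragraph{Related Work.}
The procedure and the theorem are from~\cite{ksg}, as is the easy check that $\forall$-pruning shrinks boxes and keeps solutions. We know of no other proof for this procedure. Lemma~\ref{lem:search} is the standard argument for branch-and-prune, and the use of a modulus of continuity to fix a resolution follows~\cite{gac-ijcar}. Bounded sentences with any quantifier prefix are $\delta$-decidable by a different algorithm~\cite{gac-lics}. Interval methods for quantified constraints are developed in~\cite{bg,ratschan,gmr,ghp}. In particular, Goldsztejn, Michel and Rueher~\cite{gmr} prune by instantiating the universal variables, and certify boxes through the negated constraint. The idea that a violation with a margin excludes a whole neighborhood is also old. It underlies the convergence of discretization methods for semi-infinite programs~\cite{bf}, and the $\delta$-completeness of the ksmt calculus~\cite{ksmt}. Our contribution is to show that this idea alone suffices for the operators of~\cite{ksg}.

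\section{Preliminaries}\label{sec:prelim}

\subsection{Delta-Decisions and $\ucnf$-Formulas}

A \emph{box} is a product of compact intervals, or the empty set. Its \emph{width} $\norm{B}$ is the length of its longest side, with $\norm{\emptyset}=0$. For points, $\norm{\cdot}$ is the maximum norm. The vectors of variables $x$ and $y$ range over nonempty boxes $X$ and $Y$ with rational endpoints, which are part of the input.

\begin{definition}[$\ucnf$-Formulas and Weakening]
A $\ucnf$-formula is a finite conjunction $\varphi=\bigwedge_i C_i$ of $\forall$-clauses
\[
C_i(x) := \forall y\in Y\ \bigvee_{j=0}^{k_i} f_{ij}(x,y)\ge 0,
\]
where each $f_{ij}$ is Type-2 computable on $X\times Y$. The $\delta$-weakenings $\varphi^{-\delta}$ and $C_i^{-\delta}$ have $f_{ij}\ge-\delta$ in place of each atom.
\end{definition}

\begin{definition}[Delta-Completeness]
A procedure is $\delta$-complete if it halts on every $\ucnf$-formula $\varphi$ with one of two answers: \textbf{unsat}, only if $\varphi$ has no solution in $X$, or \textbf{$\delta$-sat}, only if $\varphi^{-\delta}$ has one.
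\end{definition}

Strict atoms need no separate treatment. Replacing $>$ by $\ge$ loses no solutions and does not change the weakening. We use one fact from computable analysis.

\begin{proposition}\label{prop:modulus}
Let $f$ be computable on a box with rational endpoints. From any rational $\eta>0$ one can compute a rational $r>0$ such that $\norm{p-q}<r$ implies $|f(p)-f(q)|<\eta$ on that box \textup{(\cite{weihrauch}; see also~\cite[Proposition~2.1]{gac-ijcar})}.
\end{proposition}

\subsection{The Branch-and-Prune Framework}

Algorithm~\ref{alg:search} searches a box $D$ for a solution of a conjunction of constraints. Each constraint $C$ comes with a pruning operator $\prune(\cdot,C)$ that maps boxes to boxes. We call one execution of Line~\ref{line:pass} a \emph{pass}.

\begin{algorithm}[ht]
\caption{Branch-and-Prune}\label{alg:search}
\begin{algorithmic}[1]
\Function{Solve}{$\bigwedge_i C_i$, $D$, $w$}
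  \State $S\gets\{D\}$
  \While{$S\ne\emptyset$}
    \State $B\gets S.\mathsf{pop}()$
    \Repeat
      \State $B\gets\prune(B,C_i)$ for each $i$ in turn\label{line:pass}
    \Until{the pass leaves $B$ unchanged}
    \If{$B\ne\emptyset$}
      \If{$\norm{B}<w$}\label{line:test}
        \State \Return $B$ \Comment{the answer \textbf{$\delta$-sat}}
      \EndIf
      \State $S.\mathsf{push}(\branch(B))$
    \EndIf
  \EndWhile
  \State \Return \textbf{unsat}
\EndFunction
\end{algorithmic}
\end{algorithm}

The pseudocode in~\cite{ksg} gives the test on Line~\ref{line:test} only for a single equation, and the text describes it as a threshold on the width. In the theorem of~\cite{gac-ijcar} that is invoked there, the threshold is chosen according to $\delta$ and the formula. We choose $w$ in the same way. Section~\ref{sec:stopping} shows that $w=\delta$ would be wrong, and also treats a test that does not mention $w$.

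The framework presupposes two properties of the arithmetic on boxes.
\begin{description}
\item[(A1)] $\branch$ halves a side of length at least $w$. Rounding is allowed, as long as each part has at most $2/3$ of the length of that side.
\item[(A2)] A fixedpoint iteration cannot strictly shrink a box infinitely often.
\end{description}
In~\cite{gac-ijcar}, endpoints come from a finite set of floating-point numbers. There (A2) is automatic, and (A1) holds when the spacing of these numbers in $D$ is at most $w/3$. With exact endpoints, (A2) expresses the premise of~\cite{ksg} that fixedpoints are computed by a procedure. Section~\ref{sec:exact} shows how to do without it.

\section{Algorithm}\label{sec:algorithm}

Fix rationals $0<\delta'<\varepsilon<\delta$. Algorithm~\ref{alg:forall} is the pruning operator of~\cite{ksg} for a $\forall$-clause. Its \emph{query} on Line~\ref{line:query} asks for a point where every disjunct fails by at least $\varepsilon$. The query is solved to precision $\delta'$, through a threshold $w'$ chosen below. If it yields a point $(a,b)$, each disjunct is pruned with $y$ held at $b$. The box $B$ is then replaced by the \emph{hull} $\bigsqcup_j B_j$, the smallest box containing the results.

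\begin{algorithm}[ht]
\caption{$\forall$-Clause Pruning}\label{alg:forall}
\begin{algorithmic}[1]
\Function{Prune}{$B$, $\forall y\in Y\,\bigvee_j f_j(x,y)\ge0$}
  \Repeat
    \State $B^{\mathrm{prev}}\gets B$
    \State $Q\gets\solve\big(\bigwedge_j(-f_j-\varepsilon\ge0),\ B\times Y,\ w'\big)$\label{line:query}
    \If{$Q=\textbf{unsat}$}
      \State \Return $B$
    \EndIf
    \State choose $(a,b)\in Q$ \Comment{for instance, a corner}
    \State $B_j\times\{b\}\gets\prune(B\times\{b\},\,f_j\ge0)$ for each $j$
    \State $B\gets\bigsqcup_j B_j$
  \Until{$B=B^{\mathrm{prev}}$}
  \State \Return $B$
\EndFunction
\end{algorithmic}
\end{algorithm}

The exit condition is misprinted as $B\ne B^{\mathrm{prev}}$ in~\cite{ksg}. We follow Section~3.2 of that paper, where the loop ends when pruning makes no progress. In both algorithms we omit the intersection of a pruned box with its input, which condition (W1) below makes redundant.

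\section{$\delta$-Completeness}\label{sec:proof}

The hypothesis of the theorem is the following property~\cite[Definition~5]{ksg}.

\begin{definition}[Well-Defined Pruning]\label{def:wd}
The pruning operator of a constraint $C$ is well-defined if there is a rational constant $c>0$ such that, for every box $B$, the output $B'=\prune(B,C)$ satisfies:\footnote{The wording in~\cite{ksg} introduces the constant after $B$. It must be read as independent of $B$, since otherwise (W3) would hold trivially for every output of positive width.}
\begin{description}
\item[(W1)] $B'\subseteq B$.
\item[(W2)] Every solution of $C$ in $B$ lies in $B'$.
\item[(W3)] If $\norm{B'}<r$ for a rational $r$, then $C^{-cr}$ holds at every point of $B'$.
\end{description}
\end{definition}

We assume this only for the \emph{base} operators, those of the atoms $f_{ij}\ge0$ and $-f_{ij}-\varepsilon\ge0$. Let $c\ge1$ be a common constant for these finitely many operators, and put $\gamma=\varepsilon-\delta'>0$. Choose positive rationals $w'\le\delta'/c$ and $w\le\gamma/(2c)$ such that, for all $i,j$, all $x,a\in X$ and all $b\in Y$,
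\begin{equation}\label{eq:modulus}
\norm{x-a}<w\quad\Longrightarrow\quad |f_{ij}(x,b)-f_{ij}(a,b)|<\gamma/2 .
\end{equation}
Such a $w$ can be computed by Proposition~\ref{prop:modulus}.

\begin{lemma}[Search]\label{lem:search}
Run Algorithm~\ref{alg:search} with any threshold $r>0$, and with operators that terminate and satisfy \textup{(W1)} and \textup{(W2)}. Then it terminates. If it returns \textbf{unsat}, there is no solution in $D$. Otherwise it returns a nonempty box in $D$, of width less than $r$, which every operator left unchanged in the last pass.
\end{lemma}

\begin{proof}
Each fixedpoint loop ends by (W1) and (A2). Pruning lengthens no side, and by (A1) each split lowers the sum of the side lengths by at least $r/3$. So the binary search tree is finite. Neither pruning nor splitting loses a solution, so \textbf{unsat} is correct. By (W1), a pass leaves a box unchanged only if each of its calls does. \qed
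\end{proof}

\begin{lemma}[All or Nothing]\label{lem:narrow}
For each clause $C$ of $\varphi$ and each box $B\subseteq X$, Algorithm~\ref{alg:forall} terminates and satisfies \textup{(W1)} and \textup{(W2)}. If $\norm{B}<w$, then either its output is empty, or its first query returns \textbf{unsat} and $C^{-\varepsilon}$ holds on all of $B$.
\end{lemma}

\begin{proof}
Each query terminates by Lemma~\ref{lem:search}. Every $B_j$ lies in $B$, and so does their hull. This gives (W1) and, by (A2), termination. If $x\in B$ satisfies $C$, then $f_j(x,b)\ge0$ for some $j$, so $x\in B_j$. This gives (W2).

Now let $\norm{B}<w$, and apply Lemma~\ref{lem:search} to the first query. If it returns \textbf{unsat}, then at every point of $B\times Y$ some $f_j$ exceeds $-\varepsilon$, so $C^{-\varepsilon}$ holds on $B$. Otherwise $\norm{Q}<w'$, and $Q$ is an output of the operator of each atom $-f_j-\varepsilon\ge0$. So (W3) gives $f_j(a,b)\le-\varepsilon+cw'\le-\gamma$ for every $j$. Since $a\in B$, \eqref{eq:modulus} yields
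\[
f_j(x,b)\;<\;-\gamma/2\;\le\;-cw\qquad\text{for all $j$ and all }x\in B .
\]
But $B_j\times\{b\}$ has width less than $w$, so (W3) gives $f_j(x,b)\ge-cw$ for all $x\in B_j$. Hence every $B_j$ is empty, and so is the output. \qed
\end{proof}

\begin{theorem}[$\delta$-Completeness]\label{thm:main}
Let $0<\delta'<\varepsilon<\delta$ be rational, and let the base operators be well-defined. Under conventions \textup{(A1)} and \textup{(A2)}, and with the thresholds chosen above, Algorithm~\ref{alg:search} with the operators of Algorithm~\ref{alg:forall} is $\delta$-complete for $\ucnf$-formulas. Moreover, every point of a returned box satisfies $\varphi^{-\delta}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:narrow}, Lemma~\ref{lem:search} applies to $\solve(\varphi,X,w)$. So the call terminates, and the answer \textbf{unsat} is correct. A returned box is nonempty, has width less than $w$, and was left unchanged by the operator of every clause. By Lemma~\ref{lem:narrow}, all its points satisfy $\varphi^{-\varepsilon}$, and hence $\varphi^{-\delta}$. \qed
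\end{proof}

\begin{remark}
The proof needs only that each query ends with a correct \textbf{unsat}, or with a point $(a,b)\in B\times Y$ where $\max_j f_j\le-\gamma$. So any $\delta'$-complete solver that returns a witness can answer the queries. The locally-optimized counterexamples of~\cite{ksg} are covered too, provided the optimizer stays in $B\times Y$ and does not increase $\max_j f_j$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Well-Definedness of $\forall$-Pruning}

Lemma~1 of~\cite{ksg} asserts that Algorithm~\ref{alg:forall} satisfies all of Definition~\ref{def:wd}. For fixed $\varepsilon$ and $\delta'$, condition (W3) can fail.

\begin{example}\label{ex:lemma}
Take the clause $\forall y\in Y\,(f\ge0)$, where $f$ is the constant $-\gamma/2$. Even the $\delta'$-weakening of the query, $f\le-\gamma$, has no solution. So every query returns \textbf{unsat}, and every box is returned unchanged. For a one-point box, (W3) would require $-\gamma/2\ge-cr$ for all rational $r>0$. No constant $c$ achieves this.
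\end{example}

The error of $\forall$-pruning therefore need not vanish with the width. Lemma~\ref{lem:narrow} shows that it falls to at most $\varepsilon$, which is all the theorem requires.

\subsection{The Stopping Test}\label{sec:stopping}

The threshold $\delta$ is too coarse, whether it is applied to the width of the box or to the variation of the functions as $x$ ranges over the box.

\begin{example}\label{ex:width}
Let $X=[-\varepsilon/2,\varepsilon/2]$ and $Y=[-2\delta,2\delta]$, and let $\varphi$ be $\forall y\in Y\,(f\ge0)$ with
\[
f(x,y)=2|x|-\varepsilon-\max(0,y).
\]
Since $f(x,2\delta)\le-2\delta$ on $X$, the formula $\varphi^{-\delta}$ has no solution. The points $(0,-2\delta)$ and $(\pm\varepsilon/2,2\delta)$ solve the query, so $X\times Y$ cannot be pruned. Suppose the inner search cuts $Y$ at $0$ and explores the lower half first. That half contains a solution of the query, so the search yields some $b\le0$. Then $f(\pm\varepsilon/2,b)=0$, and (W2) forces Algorithm~\ref{alg:forall} to return $X$ unchanged. The width of $X$ and the variation of each $f(\cdot,y)$ on $X$ both equal $\varepsilon<\delta$. Either test would thus answer \textbf{$\delta$-sat} wrongly.
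\end{example}

The test in~\cite{ksg} can also be read as a check that the weakened constraints hold throughout the box. For $\forall$-clauses, the queries provide such a check, and the theorem holds under this reading as well.

\begin{corollary}
Theorem~\ref{thm:main} remains true if the outer search cuts a longest side, and accepts a nonempty box exactly when all queries of the last pass returned \textbf{unsat}.
\end{corollary}

\begin{proof}
Those answers show that $\varphi^{-\varepsilon}$ holds on an accepted box. By Lemma~\ref{lem:narrow}, every nonempty box of width less than $w$ that reaches the test is accepted. So only boxes of width at least $w$ are split, and the proof of Lemma~\ref{lem:search} gives termination and the correctness of \textbf{unsat}. \qed
\end{proof}

\subsection{Exact Arithmetic}\label{sec:exact}

With exact rational endpoints, pruning may approach a fixedpoint without reaching it. Any bound on the number of iterations removes this difficulty.

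\begin{corollary}
Fix $N\ge1$, and stop every fixedpoint loop of both algorithms after at most $N$ rounds. In Algorithm~\ref{alg:search}, cut a longest side, and apply the width test to the box as it was popped, still returning the pruned box. Then Theorem~\ref{thm:main} holds without \textup{(A2)}.
\end{corollary}

\begin{proof}
Consider a search with threshold $r$. A popped box of width less than $r$ has no children. A child of width at least $r$ comes from cutting a side of length at least $r$, which lowers the sum of the side lengths by at least $r/3$. So the tree is finite, and as before no solution is lost.

A returned box has survived a pass in which every input had width less than $r$. For each operator, it therefore lies in an output on such an input. The proofs of Lemma~\ref{lem:narrow} and Theorem~\ref{thm:main} need no more than this, since (W3) and Lemma~\ref{lem:narrow} apply to every point of such an output. Finally, the dichotomy of Lemma~\ref{lem:narrow} is settled in the first round of Algorithm~\ref{alg:forall}. \qed
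\end{proof}

\section{Conclusion}

We have proved the $\delta$-completeness theorem of~\cite{ksg} directly from the well-definedness of the base operators, with the stopping width and the arithmetic made explicit. The two inequalities between the error parameters account for the two cases of the proof. Because $\delta'<\varepsilon$, a counterexample empties a narrow box. Because $\varepsilon<\delta$, a box without a counterexample consists of $\delta$-solutions.

\end{document}
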